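# Quantum Error Bars and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christandl and Renner showed that Bayesian error regions for quantum state tomography become confidence regions once they are slightly enlarged and their error probability is multiplied by a polynomial in the number of samples. Without this correction they are reliable only on average over a uniformly random state. We ask how the failures can be distributed over the state space when $n$ systems of dimension $d$ are measured one by one, possibly adaptively. For the worst state, we show that the correction factor is $n^{(d^2-2)/2}$ up to logarithms. For a source whose distribution is bounded in $L^p$, we show that the natural sharp bound is equivalent to the $L^p$ Kakeya maximal estimate in $d^2-1$ dimensions. Known Kakeya estimates then give the exact exponent for $p\le(d^2+1)/2$ in every dimension, and for all $p\le3$ in the case of a qubit. In particular, qubit error regions of nominal error probability $\alpha$ are unreliable on a set of states of volume at most $\alpha^{3/2}$, up to subpolynomial factors, and this is optimal.

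---

An honest experiment can produce strong evidence for the wrong state. Suppose that a source emits maximally mixed qubits. The experimenter believes that the Bloch vector has a certain nonzero length and wants to find its direction, so she always measures along an axis perpendicular to her current mean estimate. Every outcome is a fair coin toss, just as her model predicts. Her estimate nevertheless sharpens, and after $n$ steps it explains the data about $n$ times better than the true state does. No data have been discarded and Bayes' rule has been applied correctly.

Such effects are controlled by the theorem of Christandl and Renner [1]. For an arbitrary measurement, take a region whose posterior weight for the Hilbert–Schmidt prior is $1-\varepsilon/O(n^{d^2-1})$, and enlarge it slightly. It then contains the true state with probability at least $1-\varepsilon$, whatever that state is. Blume-Kohout [2] obtained the same polynomial for likelihood-ratio regions, and announced an $n$-independent bound for independent measurements. Schur–Weyl counting, as in Hayashi's work [3], lowers the exponent for likelihood ratios to $(d^2-1)/2$. Later work has produced regions that are easier to compute or report [4–6], and regions that are valid under sequential sampling [7].

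In classical regression, Lai and Wei [8] showed that steering the design by past data can spoil least-squares estimation. Lattimore [9] proved, in continuous time, that the logarithmic term in adaptive confidence bounds is necessary; see [10] for the Bayesian side. The experiment above is a relative of their constructions.

These results concern the worst state, whereas Bayes' rule concerns the average state. This Letter asks what lies between the two: *for how many states is the polynomial factor needed?* The answer is governed by the Kakeya problem, which asks how much thin tubes pointing in different directions can overlap. We first settle the worst case (Theorem 1), then prove the equivalence with Kakeya estimates (Theorem 2) and draw its consequences (Corollary 1). All proofs are in the Supplemental Information.

***Setting.***—Let $d\ge2$ and $D=d^2-1$. The state space $\mathcal S$ is a $D$-dimensional convex body, and the Hilbert–Schmidt measure $d\sigma$ is its normalised volume. Constants $c,C>0$ may depend on $d$ and $p$ and may change from line to line.

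A *product measurement* on $n$ systems is a POVM whose elements have the form $B^n=E_1\otimes\cdots\otimes E_n$ with $E_i\ge0$. This covers every protocol that measures the systems one at a time and keeps the full record, including adaptive and randomised ones. As in [1], the data analysis outputs the probability density

$$\mu_{B^n}(\sigma)\propto L(\sigma):=\mathrm{tr}[B^n\sigma^{\otimes n}].$$

For $0<\alpha<1$ we consider its level sets [2,11],

$$\Gamma_\alpha=\{\sigma:\mu_{B^n}(\sigma)>\alpha\max\mu_{B^n}\}.$$

For every outcome, $\Gamma_\alpha$ is convex and has posterior weight at least $1-C\tilde\alpha$, where

$$\tilde\alpha=\alpha\ln^D(e/\alpha).$$

Our upper bounds also cover credible regions of arbitrary shape. If $\Gamma$ has weight at least $1-\beta\ge\frac12$ and $\eta>0$, then the stretched region

$$\Gamma^{[\eta]}=\{\sigma+\eta(\sigma-\sigma'):\sigma,\sigma'\in\Gamma\}$$

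contains $\Gamma_\alpha$ for $\alpha=2\beta(1+1/\eta)^D$. Both facts are proved in Lemma 1.

Let $f_\alpha(\rho)$ be the probability that $\rho\notin\Gamma_\alpha$ when $\rho^{\otimes n}$ is measured. If the source draws $\rho$ from an unknown density $P$, the failure probability is

$$P^{\rm fail}(P)=\int P(\rho)f_\alpha(\rho)\,d\rho .$$

We define $\kappa_p(n)$ as the smallest constant such that

$$P^{\rm fail}(P)\le\kappa_p(n)\,\tilde\alpha\,\|P\|_p\tag{1}$$

for all product measurements on $n$ systems, all $\alpha$ and all $P$. We write $\kappa^{\rm ad}_p(n)$ for the corresponding constant when only adaptive sequences of two-outcome measurements are allowed. Bayes' rule gives $\kappa_\infty(n)\le C$. The case $p=1$ is the worst-case problem of [1].

***The Worst State.***—Our first result determines the polynomial factor for product measurements.

**Theorem 1 (Worst-Case Reliability).** *For every product measurement, every state $\rho$ and every $\alpha$,*

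$$f_\alpha(\rho)\le C\,n^{(d^2-2)/2}\,\alpha\ln(e/\alpha).$$

*Conversely, there are adaptive protocols with the following property. For every $\varepsilon>0$ there is a $C_\varepsilon$ such that $f_\alpha(\mathbf 1/d)\ge1-\varepsilon$ for $\alpha=C_\varepsilon n^{-(d^2-2)/2}$ and all large $n$.*

For a qubit, the factor $n^3$ of [1,2] thus becomes $n$. The enlargement used in [1], of order $\sqrt{\ln n/n}$ in purified distance, does not lower this exponent. For any $0<\gamma<(d^2-2)/2$, the region $\Gamma_{n^{-\gamma}}$ of the same protocols has weight at least $1-n^{-\gamma+o(1)}$, yet its enlargement misses the true state $\mathbf 1/d$ with probability tending to one.

***Kakeya Estimates.***—A $\delta$-tube is the $\delta$-neighbourhood of a unit segment in $\mathbb R^D$. For a function $g\ge0$ and a unit vector $u$, let $K_\delta g(u)$ be the supremum of the averages of $g$ over $\delta$-tubes with direction $u$. For $1\le p\le D$, we denote by $\mathrm K(p)$ the statement that for every $\varepsilon>0$,

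$$\|K_\delta g\|_{L^p(S^{D-1})}\le C_\varepsilon\,\delta^{1-D/p-\varepsilon}\,\|g\|_{L^p(\mathbb R^D)}\qquad(0<\delta<1).$$

The statement $\mathrm K(D)$ is the Kakeya maximal conjecture [12].

**Theorem 2 (Reliability and Kakeya).** *Let $1\le p\le D$. Then*

$$\kappa_p(n)\ge\kappa_p^{\rm ad}(n)\ge n^{\frac12(D/p-1)-o(1)},$$

*and the following statements are equivalent.*

1. *$\mathrm K(p)$ holds in $\mathbb R^D$.*
2. *$\kappa_p(n)=n^{\frac12(D/p-1)+o(1)}$.*
3. *$\kappa^{\rm ad}_p(n)=n^{\frac12(D/p-1)+o(1)}$.*

In particular, no polynomial factor is needed for sources bounded in $L^{d^2-1}$ if and only if the Kakeya maximal conjecture holds in dimension $d^2-1$. For smaller $p$ such a factor is always needed.

Tubes appear because the likelihood of a product measurement is log-concave, so that it lives on a convex body. Away from the boundary of $\mathcal S$, this body has width at least of order $n^{-1/2}$. The likelihoods of all outcomes sum to one, and in this sense the bodies tile the state space. A failure occurs when the true state lies in the extension of a body beyond its core, and many extensions can cross at the same place. Conversely, an adaptive experimenter can aim these extensions so as to reproduce any prescribed family of tubes with one tube in each direction.

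Wolff [13] proved $\mathrm K(p)$ for $p\le(D+2)/2$. Following the solution of the three-dimensional Kakeya set conjecture by Wang and Zahl [14], a recent preprint [15] proves $\mathrm K(3)$ in $\mathbb R^3$. Part (b) below relies on that preprint. Our other results do not.

**Corollary 1 (Exact Exponents).**

*(a) For every $d$ and $1\le p\le(d^2+1)/2$, we have $\kappa_p(n)=n^{\frac12((d^2-1)/p-1)+o(1)}$.*

*(b) For a qubit this formula holds for all $1\le p\le3$. In particular, every product measurement satisfies $P^{\rm fail}(P)\le n^{o(1)}\tilde\alpha\|P\|_3$ and*

$$\mathrm{vol}\{\rho:f_\alpha(\rho)\ge\varepsilon\}\le n^{o(1)}\,(\tilde\alpha/\varepsilon)^{3/2}.$$

*For $C/n\le\alpha\le c$, some adaptive protocol has $f_\alpha\ge c$ on a ball of volume $c\,\alpha^{3/2}$.*

Bayes' rule alone bounds this volume by $C\tilde\alpha/\varepsilon$. The exponent $3/2$ can be read as an isoperimetric statement. A source spread uniformly over any set of volume $V$ costs at most a factor $n^{o(1)}V^{-2/3}$, which is essentially what a ball of that volume costs.

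***Conclusion.***—For measurements on individual systems, the polynomial factor of [1] can be reduced to $n^{(d^2-2)/2}$ and no further. How rare the states are that require such a factor is a question in harmonic analysis. For $d\ge3$ and $(d^2+1)/2<p\le d^2-1$ we have proved an equivalence rather than a value, and every improved Kakeya estimate, such as those in [16], extends the range of Corollary 1(a). We have not optimised the dependence on $d$.

## References

[1] M. Christandl and R. Renner, Phys. Rev. Lett. **109**, 120403 (2012); arXiv:1108.5329.

[2] R. Blume-Kohout, arXiv:1202.5270.

[3] M. Hayashi, Commun. Math. Phys. **293**, 171 (2010).

[4] P. Faist and R. Renner, Phys. Rev. Lett. **117**, 010404 (2016).

[5] J. Wang, V. B. Scholz, and R. Renner, Phys. Rev. Lett. **122**, 190401 (2019).

[6] C. de Gois and M. Kleinmann, arXiv:2308.01851.

[7] A. Cumitini, L. Barletta, and O. Simeone, arXiv:2601.20761.

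[8] T. L. Lai and C. Z. Wei, Ann. Statist. **10**, 154 (1982).

[9] T. Lattimore, Proc. Mach. Learn. Res. **195**, 2095 (2023).

[10] K. Du, Y. Nair, and L. Janson, arXiv:2511.06639.

[11] J. Shang, H. K. Ng, A. Sehrawat, X. Li, and B.-G. Englert, New J. Phys. **15**, 123026 (2013).

[12] J. Zahl, arXiv:2512.09397.

[13] T. Wolff, Rev. Mat. Iberoam. **11**, 651 (1995).

[14] H. Wang and J. Zahl, arXiv:2502.17655.

[15] OpenAI, *The Kakeya maximal conjecture in three dimensions*, preprint (2026), github.com/openai/math.

[16] J. Hickman, K. M. Rogers, and R. Zhang, Amer. J. Math. **144**, 1511 (2022); J. Zahl, Adv. Math. **380**, 107596 (2021).

[17] T. Tao, Duke Math. J. **96**, 363 (1999).

[18] E. M. Stein, Ann. of Math. **74**, 140 (1961); J. Bourgain, Geom. Funct. Anal. **1**, 147 (1991).

---

# Supplemental Information

Section 1 proves the upper bounds. Section 2 constructs the adaptive protocols and completes the proofs. Section 3 shows that the product structure is needed.

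## 1 Statements and Proofs

We identify traceless Hermitian operators with $\mathbb R^D$ using the Hilbert–Schmidt inner product, whose norm we write as $|\cdot|$. Sums over outcomes are integrals if the record is continuous. Random choices made by the experimenter are part of the record, and they multiply $L$ by a factor that does not depend on the state. Since a protocol may ignore systems, $\kappa_p$ and $\kappa_p^{\rm ad}$ are nondecreasing in $n$, and we may assume $n\ge2$.

Fix an outcome $B^n=\bigotimes_iE_i\ne0$. Its likelihood $L(\sigma)=\prod_i\mathrm{tr}E_i\sigma$ is log-concave. Let $\hat\sigma$ be a maximiser, and set

$$M=L(\hat\sigma),\qquad A_s=\{\sigma\in\mathcal S:L(\sigma)\ge e^{-s}M\},\qquad t=\ln(1/\alpha).$$

The sets $A_s$ are convex. For $s\ge2$, log-concavity gives $A_s\subset\hat\sigma+\frac s2(A_2-\hat\sigma)$, so

$$\mathrm{vol}\,A_s\le(s/2)^D\,\mathrm{vol}\,A_2.\tag{2}$$

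Splitting the complement of $\Gamma_\alpha$ according to the size of $L$ gives, for every $g\ge0$,

$$\int_{\mathcal S\setminus\Gamma_\alpha}gL\le M\sum_{j\ge0}e^{-t-j}\int_{A_{t+j+3}}g.\tag{3}$$

**Lemma 1.** *The weight of $\Gamma_\alpha$ under $\mu=\mu_{B^n}$ is at least $1-C\tilde\alpha$. If $\Gamma\subset\mathcal S$ has weight at least $1-\beta\ge\frac12$, then $\Gamma^{[\eta]}\supset\Gamma_\alpha$ for $\alpha=2\beta(1+1/\eta)^D$.*

*Proof.* The first claim follows from (2), from (3) with $g=1$, and from $\int L\ge e^{-2}M\,\mathrm{vol}A_2$.

For the second, let $\rho\notin\Gamma^{[\eta]}$ be a state and put $a=\eta/(1+\eta)$. Then $(1-a)\rho+a\Gamma$ is disjoint from $\Gamma$. Log-concavity gives $\mu((1-a)\rho+a\sigma')\ge\mu(\rho)\mu(\sigma')/\max\mu$. Integrating over $\sigma'\in\Gamma$ yields $\beta\ge\frac12a^D\mu(\rho)/\max\mu$, so $\rho\notin\Gamma_\alpha$. ∎

The worst-case bound uses an operator inequality for singular states, obtained by the type of counting used in [3].

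**Lemma 2.** *For every $k\ge0$ there is an operator $\Omega_k$ with $\mathrm{tr}\,\Omega_k\le C(k+1)^{(D-1)/2}$ such that $\omega^{\otimes k}\le\Omega_k$ for all singular states $\omega$.*

*Proof.* Put $\Omega_0=1$ and let $k\ge1$. By Schur–Weyl duality, $\omega^{\otimes k}=\bigoplus_\lambda\pi_\lambda(\omega)\otimes\mathbf 1_{[\lambda]}$, where $\lambda$ runs over the partitions of $k$ into at most $d$ parts. If $\omega$ has eigenvalues $p_1\ge\dots\ge p_d=0$, then $\|\pi_\lambda(\omega)\|_\infty=\prod_ip_i^{\lambda_i}$. This vanishes if $\lambda_d>0$, and is otherwise at most $\prod_i(\lambda_i/k)^{\lambda_i}$.

Let $\Omega_k$ equal the latter number on each block with $\lambda_d=0$, and zero on the other blocks. We have $\dim\pi_\lambda\le(k+1)^{d(d-1)/2}$ and $\dim[\lambda]\le k!/\prod_i\lambda_i!$. Stirling's formula and $\lambda_1\ge k/d$ give

$$\frac{k!}{\prod_i\lambda_i!}\prod_i(\lambda_i/k)^{\lambda_i}\le C\sqrt{k+1}\prod_{i=1}^{d-1}(\lambda_i+1)^{-1/2}\le C\prod_{i=2}^{d-1}(\lambda_i+1)^{-1/2}.$$

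The sum of this expression over $\lambda_2,\dots,\lambda_{d-1}\le k$ is at most $C(k+1)^{(d-2)/2}$. Finally, $d(d-1)+(d-2)=D-1$. ∎

*Proof of the upper bound in Theorem 1.* We may assume $t\ge1$. For $a\in[0,1]$ put

$$W_a=\sum_{J\subset\{1,\dots,n\}}a^{|J|}(1-a)^{n-|J|}\,\Omega_{|J|}\otimes\rho^{\otimes(n-|J|)},$$

where $\Omega_{|J|}$ acts on the systems in $J$. By Lemma 2, $((1-a)\rho+a\omega)^{\otimes n}\le W_a$ for every singular $\omega$. The moments of the binomial distribution give $\mathrm{tr}\,W_a\le C(1+na)^{(D-1)/2}$.

Consider an outcome with $0<L(\rho)\le\alpha M$. Extending the segment from $\rho$ to $\hat\sigma$ to the boundary of $\mathcal S$, we write $\hat\sigma=(1-a)\rho+a\omega$ with $\omega$ singular and $0<a\le1$.

If $a\le1/n$, then $\hat\sigma\le\rho+\mathbf 1/n$, and hence $L(\rho)\le\alpha\,\mathrm{tr}[B^n(\rho+\mathbf 1/n)^{\otimes n}]$.

If $a>1/n$, put $q=t/(t+1)$ and choose $j\ge0$ with $qa<q^j\le a$. Then $q^j\ge1/(2n)$. By log-concavity,

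$$L((1-q^j)\rho+q^j\omega)\ge e^{qt}L(\rho)\ge e^{t-1}L(\rho),$$

so $L(\rho)\le e\alpha\,\mathrm{tr}[B^nW_{q^j}]$.

We sum over outcomes and use $\sum B^n=\mathbf 1$. Since $(D-1)/2\ge1$ and $\sum_jq^j=t+1$,

$$f_\alpha(\rho)\le\alpha e^d+C\alpha\sum_{j\ge0}(nq^j)^{(D-1)/2}\le C\alpha(t+1)\,n^{(D-1)/2}.\qquad∎$$

For $p>1$ we need to know how thin the level sets can be. Let $\eta(y)=\max\{\lambda_{\min}(y),1/(nd)\}$, where $\lambda_{\min}$ denotes the smallest eigenvalue.

**Lemma 3.** *For every $y\in A_2$, the set $A_3$ contains a ball of radius $\sqrt{\eta(y)/(8nd)}$.*

*Proof.* Write $\eta=\eta(y)$ and let $r$ be the stated radius. The state $(1-1/n)\hat\sigma+\mathbf 1/(nd)$ has likelihood at least $(1-1/n)^nM\ge M/4$, so it lies in $A_2$. Either this state or $y$ is therefore a state $y'\in A_2$ with $y'\ge\eta\mathbf 1$. Put $\tau=(\hat\sigma+y')/2$. Then

$$L(\tau)\ge M/e,\qquad\tau\ge\hat\sigma/2,\qquad\tau\ge\eta\mathbf 1/2.$$

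The derivative of $\ln L$ at $\hat\sigma$ in the direction of $\mathbf 1/d$ is nonpositive. This means $\sum_i\mathrm{tr}E_i/\mathrm{tr}E_i\hat\sigma\le nd$, and hence $\sum_i\mathrm{tr}E_i/\mathrm{tr}E_i\tau\le2nd$.

Let $h$ be traceless and Hermitian with $|h|\le r$. Since $\eta\ge1/(nd)$, we have $r<\eta/2$, so $\tau\pm h$ are states. The numbers $\xi_i=\mathrm{tr}E_ih/\mathrm{tr}E_i\tau$ satisfy $|\xi_i|\le2r/\eta$ and $\sum_i|\xi_i|\le2ndr$. Hence $\sum_i\xi_i^2\le4ndr^2/\eta=\frac12$, and

$$M\,L(\tau+h)\ge L(\tau-h)L(\tau+h)=L(\tau)^2\prod_i(1-\xi_i^2)\ge\frac{M^2}{2e^2}.$$

As $2e^2<e^3$, this shows $\tau+h\in A_3$. ∎

For $g\ge0$ and $0<r\le1$, let $g_r(x)$ be the average of $g$ over the ball of radius $r$ around $x$. Define

$$\mathcal N_rg(y)=\sup_{|u|=1,\ r\le\ell\le4}\ \frac1\ell\int_0^\ell g_r(y+su)\,ds.$$

**Lemma 4.** *(a) If a convex set $A\subset\mathcal S$ contains $y$ and some ball of radius $r$, then $\int_Ag\le C\,\mathrm{vol}(A)\,\mathcal N_rg(y)$.*

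*(b) If $\mathrm K(p)$ holds, then $\|\mathcal N_rg\|_p\le C_\varepsilon r^{1-D/p-\varepsilon}\|g\|_p$ for every $\varepsilon>0$.*

*Proof.* (a) Let $A'$ be the $r$-neighbourhood of $A$, and let $x_0$ be the centre of the ball. Then $A'\subset2A-x_0$, so $\mathrm{vol}A'\le2^D\mathrm{vol}A$. By Fubini's theorem, $\int_Ag\le\int_{A'}g_r$. Seen from $y$, the body $A'$ has a radial function $\ell(u)\in[r,4]$. In polar coordinates around $y$,

$$\int_{A'}g_r\le C\int\ell(u)^{D-1}\int_0^{\ell(u)}g_r(y+su)\,ds\,du\le C\,\mathrm{vol}(A')\,\mathcal N_rg(y).$$

(b) The Nikodym maximal function $N_\delta g(y)$ is the supremum of the averages of $g$ over $\delta$-tubes whose axis contains $y$. Tao [17, Theorem 4.10] showed that $\mathrm K(p)$ implies

$$\|N_\delta g\|_{L^p(\mathbb R^D)}\le C_\varepsilon\delta^{1-D/p-\varepsilon}\|g\|_{L^p(\mathbb R^D)}\quad\text{for every }\varepsilon>0.$$

Let $\ell'$ be a power of two with $\ell'/2<\ell\le\ell'$. The average in the definition of $\mathcal N_r$ is at most $C$ times the average of $g$ over the $r$-neighbourhood of the segment $[y,y+\ell'u]$. Thus $\mathcal N_r$ is dominated by a sum of $O(\ln(2/r))$ rescaled copies of the operators $N_{r/\ell'}$ with $\ell'\le4$. Rescaling preserves $L^p$ operator norms, and the claim follows. ∎

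*Proof of (1) ⇒ (2) in Theorem 2.* We prove the upper bound on $\kappa_p$ here. The matching lower bound is proved in Section 2.

Divide $\mathcal S$ into the layers $\mathcal S_k=\{y:2^{-k}\le\eta(y)<2^{1-k}\}$, which are empty unless $1\le2^k\le2nd$. For $y\in\mathcal S_k$ put $r(y)=r_k=(8nd\,2^k)^{-1/2}$. The states $\sigma\ge\eta\mathbf 1$ form a copy of $\mathcal S$ scaled by $1-d\eta$, so $\mathrm{vol}\,\mathcal S_k\le C2^{-k}$.

Fix an outcome and a point $y\in A_2$. By Lemma 3, we may apply Lemma 4(a) with radius $r(y)$ to each set $A_{t+j+3}$ in (3). Together with (2) this gives

$$\int_{\mathcal S\setminus\Gamma_\alpha}PL\le C\tilde\alpha\,M\,\mathrm{vol}(A_2)\,\mathcal N_{r(y)}P(y).$$

We average over $y\in A_2$, where $M\le e^2L(y)$, and then sum over outcomes. The likelihoods sum to one at every $y$, so

$$P^{\rm fail}(P)\le C\tilde\alpha\int_{\mathcal S}\mathcal N_{r(y)}P(y)\,dy.\tag{4}$$

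The right-hand side no longer depends on the measurement.

Suppose first that $p\ge(D+2)/2$. Hölder's inequality on each layer and Lemma 4(b) bound the integral in (4) by

$$C_\varepsilon\, n^{\frac12(D/p-1)+\varepsilon}\,\|P\|_p\sum_k2^{-k\left(\frac32-\frac{D+2}{2p}\right)}.$$

The exponent in brackets is at least $\frac12$, so the series converges.

Now let $p<p_0=(D+2)/2$. By duality, (1) is equivalent to $\|f_\alpha\|_{p'}\le\kappa_p(n)\tilde\alpha$, where $1/p+1/p'=1$. The desired bound holds at $p=1$ by Theorem 1, and at $p_0$ by Wolff's theorem [13] and the case just treated. The exponent $\frac12(D/p-1)$ is affine in $1/p$, so Hölder's inequality gives the bound for all $p$ in between. ∎

## 2 Adaptive Measurements

Write $\sigma_v=\mathbf 1/d+v$, and abbreviate $L(\sigma_v)$ and $f_\alpha(\sigma_v)$ to $L(v)$ and $f_\alpha(v)$. All states have $|v|\le1$, and $\sigma_v$ is a state whenever $|v|\le1/d$. Put $b=1/(2d)$.

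Fix a *pivot* $z$ with $|z|\le b/2$. For a unit vector $e\in\mathbb R^D$, consider the POVM with elements

$$\tfrac12\Big(\mathbf 1\pm\tfrac12\big(e-\langle e,z\rangle\mathbf 1\big)\Big).$$

On $\sigma_v$ it gives the outcome $x=\pm1$ with probability $\frac12(1+\frac x2\langle e,v-z\rangle)$. On $\sigma_z$ it is a fair coin.

Suppose that $k$ such measurements are made, with adaptively chosen directions $e_1,\dots,e_k$, and let $Z_v=\nabla\ln L(v)$. All outcome probabilities are bounded away from zero. For states $\sigma_v$ and $\sigma_{v+h}$, Taylor's theorem therefore gives

$$\Big|\ln\frac{L(v+h)}{L(v)}-\langle Z_v,h\rangle\Big|\le C\sum_i\langle e_i,h\rangle^2.\tag{5}$$

When the true state is $\sigma_v$, the vector $Z_v$ is a sum of martingale differences, the $i$th of which is a bounded multiple of $e_i$. Hence

$$\mathbb E\langle Z_v,h\rangle^2\le C\,\mathbb E\sum_i\langle e_i,h\rangle^2,\qquad\mathbb E|Z_v|^2\le Ck.\tag{6}$$

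The next lemma makes a version of the opening example precise.

**Lemma 5 (Blind Protocol).** *Let $u$ be a unit vector, $0<\vartheta\le2$ and $k\ge\vartheta^{-2}$. There is an adaptive protocol with pivot $z$ on $k$ systems which also outputs a unit vector $\hat u$. It always satisfies $|\hat u-u|\le\vartheta$ and $|\langle e_i,u\rangle|\le\vartheta$ for all $i$. If the true state is $\sigma_z$, then for every $\varepsilon>0$, with probability at least $1-\varepsilon$,*

$$\frac{L(z+b\hat u)}{L(z)}\ge c_\varepsilon(\vartheta^2k)^{(D-1)/2},\qquad|Z_z|\le C_\varepsilon\sqrt k,\qquad|Z_{z+b\hat u}|\le C_\varepsilon\sqrt k.\tag{7}$$

*The constants depend only on $d$ and $\varepsilon$.*

*Proof.* Let $\pi$ be the uniform probability measure on the cap $\{\theta\in S^{D-1}:|\theta-u|\le\vartheta\}$. After $i$ steps put

$$w_i(\theta)=\prod_{j\le i}\Big(1+\tfrac b2x_j\langle e_j,\theta\rangle\Big),\qquad m_i=\int\theta\,w_i(\theta)\,d\pi(\theta).$$

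Thus $w_k(\theta)=L(z+b\theta)/L(z)$. Let $\Pi_i$ be the orthogonal projection onto a $(D-1)$-dimensional subspace perpendicular to $m_i$. Choose $e_{i+1}$ in this subspace so as to maximise $\int\langle e_{i+1},\theta\rangle^2w_i\,d\pi$. The maximum is at least $V_i/(D-1)$, where $V_i=\int|\Pi_i\theta|^2w_i\,d\pi$.

Since $e_{i+1}\perp m_i$, induction gives $\int w_i\,d\pi=1$ for every record. It follows that $|m_i-u|\le\vartheta$, and so $|\langle e_{i+1},u\rangle|\le\vartheta$. At the end, draw $\hat u$ from the probability measure $w_k\pi$.

Under $\sigma_z$, the outcomes and $\hat u$ have the joint law $2^{-k}w_k(\hat u)\,d\pi(\hat u)$. Consequently, given $\hat u$, the outcomes are distributed as if the true state were $\sigma_{z+b\hat u}$. By (6), both gradients in (7) have second moment at most $Ck$.

We now bound $w_k(\hat u)$ from below. Put $H_i=\int w_i\ln w_i\,d\pi$. The inequality $(1+s)\ln(1+s)+(1-s)\ln(1-s)\ge s^2$ gives

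$$\mathbb E[H_{i+1}\mid x_1,\dots,x_i]\ge H_i+cV_i.$$

For all $s>0$ we have $\pi\{|\Pi_i\theta|\le s\}\le C(s/\vartheta)^{D-1}$. The Gibbs variational inequality then gives

$$H_i\ge-1-\ln\int e^{-|\Pi_i\theta|^2/V_i}\,d\pi\ge\frac{D-1}2\ln\frac{\vartheta^2}{V_i}-C.$$

In other words, $V_i\ge c\,\vartheta^2e^{-2H_i/(D-1)}$. Let $y_i=\exp(2\,\mathbb EH_i/(D-1))$. By Jensen's inequality, $y_{i+1}\ge y_i\exp(c\vartheta^2/y_i)\ge y_i+c\vartheta^2$. Therefore

$$\mathbb E\ln w_k(\hat u)=\mathbb EH_k\ge\frac{D-1}2\ln(\vartheta^2k)-C.\tag{8}$$

To turn this into a statement about probabilities, we use a matching upper bound. The points within distance $k^{-1/2}$ of $\hat u$ have $\pi$-measure at least $c(\vartheta^2k)^{-(D-1)/2}$. On this set, (5) gives $w_k\ge c\,w_k(\hat u)\exp(-|Z_{z+b\hat u}|/\sqrt k)$. Since $\int w_k\,d\pi=1$, the random variable

$$Y=\frac{D-1}2\ln(\vartheta^2k)+C+\frac{|Z_{z+b\hat u}|}{\sqrt k}-\ln w_k(\hat u)$$

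is nonnegative for a suitable $C$. By (8), its expectation is bounded by a constant. Markov's inequality for $Y$ and for the two gradients proves (7). ∎

*Proof of the lower bounds in Theorems 1 and 2.* Use Lemma 5 with $z=0$, $\vartheta=2$ and $k=n$. The first inequality in (7) is the converse in Theorem 1.

By concavity, $\ln(L(v)/L(0))\le\langle Z_0,v\rangle$. On the event (7), this is $o(\ln n)$ uniformly over $|v|=O(\sqrt{\ln n/n})$. For $\gamma<(D-1)/2$ and large $n$, none of these states then lies in $\Gamma_{n^{-\gamma}}$. The Hilbert–Schmidt distance is at most twice the purified distance, so this proves the claim made after Theorem 1.

Next take $\varepsilon=\frac12$, any large $k\le n$, and $|v|\le k^{-1/2}$. On the event (7), equation (5) gives $c\le L(v)/L(0)\le C$. Hence this event has probability at least $c$ under $\sigma_v$, and on it $L(v)\le Ck^{-(D-1)/2}M$. We conclude that

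$$f_\alpha(v)\ge c\quad\text{for }|v|\le k^{-1/2}\text{ and }\alpha\ge Ck^{-(D-1)/2}.\tag{9}$$

Take $k=n$ and let $P$ be uniform on this ball, so that $\|P\|_p\le Cn^{\frac D2(1-1/p)}$. Then (1) gives $\kappa^{\rm ad}_p(n)\ge c\,n^{\frac12(D/p-1)}/\ln^Dn$. ∎

This lower bound also gives (2) ⇒ (3) in Theorem 2. For the last implication we run the blind protocol twice. The first run selects a direction, and the second aims the likelihood at the tube assigned to that direction. The device of shrinking a Kakeya configuration by a factor $\delta$ and working at resolution $\delta^2$ is taken from Tao's comparison of the Kakeya and Nikodym problems [17].

**Lemma 6.** *Let $\delta$ be sufficiently small and $n=\lceil\delta^{-2}\rceil+\lceil\delta^{-4}\rceil$. For every $g\ge0$ supported in the unit ball,*

$$\int_{S^{D-1}}K_\delta g(u)\,du\le C\,\kappa^{\rm ad}_p(n)\,\delta^{D/p-1}\ln^D(1/\delta)\,\|g\|_p,$$

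*where $du$ is the uniform probability measure.*

*Proof.* For each $u$, choose measurably a $\delta$-tube with direction $u$ and centre $a(u)$, $|a(u)|\le3$, over which the average of $g$ is at least $\frac12K_\delta g(u)$. Let $T(u)$ be its image under $x\mapsto\delta x$. This is the $\delta^2$-neighbourhood of a segment of length $\delta$ with centre $z(u)=\delta a(u)$, and it lies in the ball $|v|\le5\delta$.

The protocol has two stages, with likelihoods $L_1$ and $L_2$.

1. Run Lemma 5 with pivot $0$, $\vartheta=2$ and $k=\lceil\delta^{-2}\rceil$, after applying a Haar-random rotation of $\mathbb R^D$ to all its directions and to its output. Call the output $u_1$.
2. Run Lemma 5 with pivot $z=z(u_1)$, $u=u_1$, $\vartheta=\delta$ and $k=\lceil\delta^{-4}\rceil$. Call the output $u_2$.

Let $Q$ be the law of the record when stage 1 is fed with $\sigma_0$ and stage 2 with $\sigma_z$. If instead both stages are fed with $\sigma_v$, the law of the record has density

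$$R(v)=\frac{L_1(v)}{L_1(0)}\,\frac{L_2(v)}{L_2(z)}$$

with respect to $Q$. As a function of $v$, $R$ is proportional to the full likelihood.

Let $G_1$ and $G_2$ be the events (7) for the two stages, with $\varepsilon=\frac14$. The event $G_1$ is unaffected by the rotation. Hence, under $Q$, the vector $u_1$ is uniform on the sphere and independent of $G_1$.

Fix $v$, and condition on a record of stage 1 for which $G_1$ holds and $v\in T(u_1)$. By (5), $c\le L_1(v)/L_1(0)\le C$. The vector $v-z$ is a multiple of $u_1$ of length at most $\delta$, plus a vector of length at most $\delta^2$. All directions of stage 2 satisfy $|\langle e_i,u_1\rangle|\le\delta$. Therefore

$$\sum_i\langle e_i,v-z\rangle^2\le4\delta^4\lceil\delta^{-4}\rceil\le8.$$

By (5), (6) and Chebyshev's inequality, $c\le L_2(v)/L_2(z)\le C$ with conditional probability at least $\frac34$. With conditional probability at least $\frac12$, this holds together with $G_2$. In that case

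$$c\le R(v)\le C.$$

On the same event, consider the state with $v^*=z+bu_2$. It satisfies $|v^*-bu_1|\le4\delta$. By (5) and $G_1$,

$$L_1(v^*)\ge cL_1(bu_1)\ge c\,\delta^{-(D-1)}L_1(0).$$

By $G_2$, we also have $L_2(v^*)\ge c\,\delta^{-(D-1)}L_2(z)$. Thus $R(v)\le\alpha R(v^*)$ with $\alpha=C\delta^{2(D-1)}$, which means $\sigma_v\notin\Gamma_\alpha$.

The event just described has $Q$-probability at least $\frac38\int1_{T(u)}(v)\,du$, and $R(v)\ge c$ on it. Hence

$$f_\alpha(v)\ge c\int_{S^{D-1}}1_{T(u)}(v)\,du.\tag{10}$$

Inequality (1) is homogeneous in $P$, so we may apply it to $P(\sigma_v)=g(v/\delta)$. By (10),

$$c\,\delta^{2D-1}\int K_\delta g\,du\le\int Pf_\alpha\le C\,\kappa_p^{\rm ad}(n)\,\delta^{2(D-1)}\ln^D(1/\delta)\,\delta^{D/p}\|g\|_p.\qquad∎$$

*Proof of (3) ⇒ (1) in Theorem 2.* It suffices to treat small $\delta$. Since $n\asymp\delta^{-4}$, statement (3) and Lemma 6 give

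$$\int K_\delta g\,du\le A\|g\|_p,\qquad A=C_\varepsilon\delta^{1-D/p-\varepsilon},$$

for $g$ supported in the unit ball. We pass from $L^1$ to $L^p$ by the standard random rotation argument [18].

Suppose that $\{K_\delta g>s\}$ has measure $m>0$. On average, $N=\lceil1/m\rceil\le2/m$ random rotations of this set cover more than half of the sphere. Fix such rotations, and let $G$ be the maximum of the corresponding rotations of $g$. Then $K_\delta G>s$ on half of the sphere, while $\|G\|_p^p\le N\|g\|_p^p$. Hence

$$m\le2^{p+1}(A\|g\|_p/s)^p.$$

Hölder's inequality also gives $K_\delta g\le C\delta^{-(D-1)/p}\|g\|_p$. Integrating the distribution function therefore yields

$$\|K_\delta g\|_p^p\le C\big(1+A^p\ln(1/\delta)\big)\|g\|_p^p.$$

Finally, split a general $g$ into pieces $g_j$ supported on grid cubes of diameter one. Every tube meets a bounded number of cubes, so $(K_\delta g)^p\le C\sum_j(K_\delta g_j)^p$. Translation invariance now gives $\mathrm K(p)$. ∎

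*Proof of Corollary 1.* Part (a) follows from Theorem 2 and [13], since $(D+2)/2=(d^2+1)/2$.

For part (b), Ref. [15] states that $K_\delta$ maps $L^3(\mathbb R^3)$ to $L^3(S^2)$ with norm at most $C_\varepsilon\delta^{-\varepsilon}$. This is $\mathrm K(3)$, so $\|f_\alpha\|_{3/2}\le n^{o(1)}\tilde\alpha$ by Theorem 2. Interpolation with Theorem 1 gives the other values of $p$, and Markov's inequality gives the volume bound. The last assertion is (9) with $D=3$ and $k=\lceil C/\alpha\rceil$. ∎

## 3 Remarks

The product structure is essential. Merely forgetting part of the record can cost a further factor $\sqrt n$ for every $p\le D$, as the following example shows.

Measure each system with a fixed informationally complete POVM, and let $\bar v$ be the linear inversion estimate. Choose a constant $R$ such that $|\bar v-v|\le R/\sqrt n$ with probability at least $\frac12$ for every state. Take $N\asymp n^{D/2}$ disjoint balls $U_j$ of radius $R/\sqrt n$ with centres in the shell $b\le|v|\le2b$. Report $j$ if $\bar v\in U_j$, report a uniformly random $j$ if $|\bar v|\le(R+1)/\sqrt n$, and report a separate symbol otherwise.

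The likelihood of $j$ is at least $\frac12$ at the centre of $U_j$. By Hoeffding's inequality, it is at most $2/N$ on the ball $|v|\le n^{-1/2}$ for large $n$. Thus $f_\alpha\ge\frac12$ on this ball for $\alpha=4/N$, and the constant in (1) is at least $n^{D/(2p)-o(1)}$ for this measurement. The exponents in Theorems 1 and 2 therefore rely on reporting the complete record, which is what makes $\mu_{B^n}$ log-concave.
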